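# Limits of Approximate Linear Programming for Constrained Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Bayesian reinforcement learning can be approximated by a linear program whose flow constraints are built on a finite set of beliefs, independently of the cost function. We ask how small a cost-independent program can be when its variables are arbitrary. Let rewards and costs lie in $[0,1]$, let $H$ be the effective horizon and $\tau\ge1$ the Slater margin, and put $\Lambda=H/\tau$. For all large $\Lambda$ and all $D\le\Lambda^{1/100}$, we construct an environment with $O(D^2\log^3\Lambda)$ states that is known except for $D$ shared slip probabilities with uniform priors. In it, every cost-independent linear program that estimates optimal values within $H/3$ needs $\Lambda^{\Omega(D)}$ inequalities. The bound is unconditional, and it is tight up to the constant in the exponent when $D=1$ or $\tau=1$. When the discount factor is written in binary, such estimates are also NP-hard to compute, already for $D=\tau=1$. Without the constraint, they can be computed in polynomial time for $D=1$.

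## 1 Introduction

An agent that learns while acting often has to respect a budget on risk or resources. In a known environment this is a constrained Markov decision process (CMDP), which is solved by a linear program (LP) with one variable per state-action pair [Altman, 1999]. The size of that LP depends neither on the discount factor nor on how tight the budget is. Model-based Bayesian reinforcement learning (BRL) handles unknown transitions by adding the posterior to the state [Duff, 2002; Poupart *et al.*, 2006; Kim *et al.*, 2012], and the LP then becomes infinite.

Building on Poupart *et al.* [2015], Lee *et al.* [2017] make it finite by letting each posterior slip to an $\epsilon$-close member of a finite belief set. For rewards and costs in $[0,1]$, their Theorem 2 bounds the error by $\gamma\epsilon H^2(1+\Lambda)$. Here $H=1/(1-\gamma)$, $\tau$ is the margin by which the budget can be met, and $\Lambda=H/\tau$ is their bound on the Lagrange multiplier. This leaves open whether a better belief set, or an LP that uses no beliefs, could be far smaller. One might hope for size polynomial in the number of states and $\log\Lambda$, at least when a single slip probability is unknown.

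In this paper we rule this out. Our environments are known except for $D$ slip probabilities. Each has a uniform prior and is shared by several transitions, in the manner of the structural priors of Lee *et al.* We prove the following.

- For $\tau\ge1$, large $\Lambda$ and $D\le\Lambda^{1/100}$, there is an environment with $O(D^2\log^3\Lambda)$ states in which every LP formulation chosen independently of the cost function needs $\Lambda^{\Omega(D)}$ inequalities to achieve error $H/3$ (Theorem 1). Error $H/2$ is trivial.
- With $\gamma$ written in binary, distinguishing optimal value $H$ from at most $H^{17/18}$ is NP-hard for $D=\tau=1$ (Theorem 2). This also covers methods that adapt to the cost function.
- Theorem 1 is tight up to the constant in the exponent when $D=1$ or $\tau=1$. For $D=1$ and no constraint, an LP of size independent of $H$ achieves error $H/3$ (Theorem 3).

The main idea is to use the posterior as a write-once register. The agent commits to a bit string by choosing *how many* samples to take. The environment has far too few states to count them. It can nevertheless elicit single bits truthfully, because the sample size of a Beta posterior equals $\mathbb E[\theta(1-\theta)]/\mathrm{Var}(\theta)$.

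Hardness is classical for general partially observable problems [Papadimitriou and Tsitsiklis, 1987]. Closer to our setting, Raskin and Sankur [2014] prove NP-hardness for two candidate models, which may differ arbitrarily and have separate performance thresholds. Winkler *et al.* [2019] study MDPs with shared parameters that are chosen rather than learned. We know of no earlier hardness result for one Beta parameter, and of no lower bound on general LPs for BRL.

Our final step follows the nonnegative-rank method [Yannakakis, 1991; Fiorini *et al.*, 2015; Braun *et al.*, 2015]. Approximating a conic by repeated folding appears in [Ben-Tal and Nemirovski, 2001; Yarotsky, 2017], and encoding many bits in one quadratic term appears in [Pardalos and Vavasis, 1991]. Enforcing honest answers with a quadratic scoring rule [Brier, 1950] is the idea behind rational proofs [Azar and Micali, 2012].

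## 2 Background

A *slip environment with $D$ parameters* has finite state and action sets $S,A$, an initial state $s_0$ and a discount factor $\gamma$. Each pair $(s,a)$ either has a known transition law or *tosses coin $i$* for some $i\in[D]$. A toss leads to one of two distinct specified states, with probabilities $\theta_i$ (outcome $+1$) and $1-\theta_i$ (outcome $-1$). The $\theta_i$ are independent and uniform on $[0,1]$.

Policies may randomize and depend on the whole history. The occupancy measure of a policy $\pi$ is

$$z^\pi(s,a)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\,\mathbf 1\{s_t=s,\ a_t=a\},$$

where the expectation includes the prior. These vectors have total mass $H$ and form a compact convex set $Z$. For $R,C\in[0,1]^{S\times A}$ and a budget $c$, the constrained Bayes-optimal value is

$$V^*=\max\{R\cdot z:\ z\in Z,\ C\cdot z\le c\}.$$

The problem has *margin $\tau$* if $C\cdot z\le c-\tau$ for some $z\in Z$.

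An *LP formulation of size $r$* is an affine image $Q\subseteq\mathbb R^{S\times A}$ of a polyhedron described by $r$ inequalities and any number of variables and equations. Its estimate of $V^*$ is

$$\widehat V=\sup\{R\cdot z:\ z\in Q,\ C\cdot z\le c\},$$

with $\sup\emptyset=-\infty$. The set $Q$ may depend arbitrarily on the environment, $R$, $c$ and $\tau$, but not on $C$. Some such restriction is needed, since an LP tailored to a single instance could simply contain the answer. We do not require $Q$ to contain $Z$, to lie inside $Z$, or to yield a policy.

The program of Lee *et al.* has variables $y(s,b,a)\ge0$ for $b$ in a finite set $\widehat B$, and flow equations determined by a slip kernel $W$. Under the map $z(s,a)=\sum_b y(s,b,a)$, it is a formulation of size $|S||A||\widehat B|$.

We use the following form of the corruption lemma of Razborov [1992].

**Fact** ([Braun *et al.*, 2015, Lemma 4], with $\epsilon=1/2$). *There is an absolute constant $\kappa_0>0$ such that the following holds for all large $\ell$. For $j\in\{0,1\}$, let $\mathbb E_j$ denote the average over pairs $(I,I')$ of $\ell$-subsets of a $(4\ell-1)$-set with $|I\cap I'|=j$. If $Y$ is a nonnegative rank-one matrix with $Y\le2$ on all these pairs, then $\frac12\mathbb E_0Y-\mathbb E_1Y\le2^{-\kappa_0\ell}$.*

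## 3 Storing Bits in a Belief

We first describe a scoring gadget with known transitions. We then use it in a test that writes and reads bits, and finally place the test inside a CMDP. Throughout Sections 3 and 4, $k$ is an integer exceeding a large absolute constant, and

$$L=2^k,\quad N=3L+1,\quad 1\le D\le L^{1/4},\quad M=Dk,$$

$$\Delta=\frac1L,\qquad \rho=1-L^{-10},\qquad w=\frac{k^2}{16L^4}.$$

In particular, $16M^2\Delta\le1/10$.

### 3.1 The Scoring Gadget

The *gadget of depth $d\ge1$* has states $(j,p,\phi)$, with level $j\in\{0,\dots,d\}$, position $p\in\{\pm1\}$ and flag $\phi\in\{0,1\}$. It starts at level $d$ with a uniformly random position and flag $0$. From a level $j\ge1$ it moves to level $j-1$ as follows.

- If $p=+1$, the agent chooses the next position. We call this a *decision at level $j$*.
- If $p=-1$, the next position is uniformly random.
- Independently, with probability $3/4$ the flag is overwritten by $\mathbf 1\{p=-1\}$, where $p$ is the position at level $j$.

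At level $0$ the gadget outputs

$$\zeta=p,\qquad \omega=1-4^{-d}-\tfrac43\phi\in[-1,1].$$

For a real *target* $u_0$, put $u_j=2|u_{j-1}|-1$. A decision at level $j$ is *wrong* for this target if its product with $u_{j-1}$ is negative. The gadget itself does not depend on the target.

### 3.2 Writing and Reading

To an even integer $n\ge2$ we associate the target $u_0=(n-N)/L$ and the digits

$$x_j(n)=\operatorname{sign}u_{j-1},\qquad j=1,\dots,k.$$

Lemma 2 shows that these are nonzero. Even integers $n_1,\dots,n_D$ thus encode a string $x\in\{\pm1\}^M$, whose entry at *address* $(i,j)$ is $x_j(n_i)$.

A *table* $f$ assigns a number $f_{\alpha\beta}(\xi,\xi')\in[-1,1]$ to each ordered pair of addresses $\alpha,\beta$ and each $\xi,\xi'\in\{\pm1\}$. We write

$$f(x)=\frac1{M^2}\sum_{\alpha,\beta}f_{\alpha\beta}(x_\alpha,x_\beta),\qquad \max f=\max_x f(x).$$

**Algorithm 1** The test for a table $f$

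1. *Write.* For $i=1,\dots,D$ in turn, the agent repeatedly chooses between moving on and tossing coin $i$ twice. A pair of outcomes $\sigma,\sigma'$ incurs the fee $2(1-\sigma\sigma')/D$. Let $n_i$ be $2$ plus the number of tosses of coin $i$.
2. *Read twice.* In each read, a uniformly random $i\in[D]$ is displayed and the gadget of depth $k$ is run. If the first decision occurs at level $j$, the read has address $(i,j)$, and that decision is its *answer*.
3. *Select.* One read is selected uniformly at random. Let $i,\zeta,\omega$ be its index and outputs. The gadget of depth $4k$ is then run, with outputs $\zeta',\omega'$.
4. *Pay.* Coin $i$ is tossed twice, with outcomes $\sigma,\sigma'$. The agent receives the score $\Phi$ and the bonus $B$ defined below.

The score is

$$\Phi=2(N+L\zeta)(1-\sigma\sigma')-\Xi\,(\sigma\sigma'-2\sigma\zeta'+\omega'),\qquad \Xi=N^2+2NL\zeta+L^2\omega.$$

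If the reads have addresses $\alpha=(i_1,j_1)$, $\beta=(i_2,j_2)$ and answers $\xi,\xi'$, the bonus is

$$B=\frac{2^{-j_1-j_2}}{4L^2}\big(1+f_{\alpha\beta}(\xi,\xi')\big).$$

It is zero if some read contains no decision. Note that

$$0<\Xi\le25L^2,\qquad 0\le B\le\frac1{8L^2}. \tag{1}$$

The test is a slip environment with two actions. Its state does not record the $n_i$. For each read it records only the index, the level and value of the first decision, and the outputs, which gives $O(Dk)$ possibilities. Two such records and the current gadget state require $O(D^2k^3)$ states.

A pair of tosses in step 1 takes three time steps, and its fee is charged at the state reached by the second toss. Steps 2–4 take a fixed number $O(k)$ of time steps and are followed by an absorbing state with payoff zero. Counting fees as negative, the payoff is a function $g_f$ of the state. It is affine in $f$, and $|g_f|\le125L^2$. For a policy $\pi$ in the test, put

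$$J_f(\pi)=\mathbb E_\pi\sum_{t\ge0}\rho^tg_f(s_t).$$

### 3.3 The Constrained Environment

Let $\tau\ge1$ and $H/\tau\ge L^{18}$. Then $\gamma^2-\rho\ge L^{-10}-2/H\ge L^{-10}/2$. Define

$$\eta=1-\frac\rho{\gamma^2},\qquad K=\frac{(\gamma^2-\rho)H}{250L^2},\qquad c=\frac H2-K\Big(\frac43+w\Big).$$

At $s_0$ the agent chooses between an absorbing *safe* state and the test. Each time step of the test is split in two. In the first half, with probability $\eta$, the current state $s$ moves to an absorbing copy $\bar s$. Otherwise the second half performs the transition of the test.

The reward is $1$ for entering the test and at all later times. It is $0$ on the safe branch. The cost function is

$$C_f(\bar s)=\frac12-\frac{g_f(s)}{250L^2},\qquad C_f(\text{safe})=\frac{c-\tau-1/2}{H-1},$$

and $C_f=1/2$ elsewhere. All costs lie in $[0,1]$, since $H/3\le c\le H/2$. Only the cost function depends on $f$, and it does so affinely.

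The safe choice has total cost $c-\tau$, so every table gives a problem with margin $\tau$. Absorption at step $t$ of the test has discounted weight $\eta(1-\eta)^t\gamma^{2t+2}=(\gamma^2-\rho)\rho^t$. Entering the test and following $\pi$ therefore has total cost

$$\frac H2-KJ_f(\pi)=c-K\Big(J_f(\pi)-\frac43-w\Big). \tag{2}$$

## 4 Theoretical Analysis

We begin with the test as an unconstrained problem. The first lemma evaluates every strategy in the gadget exactly.

**Lemma 1.** *For every target $u_0$ and every strategy in the gadget of depth $d$,*

$$\mathbb E[2u_0\zeta-\omega]=u_0^2-4^{-d}u_d^2-\mathbb E\sum_{j\text{ wrong}}4^{2-j}|u_{j-1}|,$$

*where the sum is over the levels at which a wrong decision is made.*

*Proof.* Consider the potential

$$G_j(p,\phi)=u_0^2+4^{-d}-4^{-j}\Big[(u_j-p)^2-\tfrac43\phi\Big].$$

At level $0$ it equals $2u_0\zeta-\omega$. Its initial mean is $u_0^2-4^{-d}u_d^2$. If the next position is $p'$, averaging over the next flag gives

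$$\mathbb E\,G_{j-1}=u_0^2+4^{-d}-4^{-j}\Big[4(u_{j-1}-p')^2-4\cdot\mathbf 1\{p=-1\}-\tfrac43\phi\Big].$$

For $p=-1$, the mean of $4(u_{j-1}-p')^2-4$ is $4u_{j-1}^2=(u_j+1)^2$. For $p=+1$ and a decision that is not wrong, $4(u_{j-1}-p')^2=(u_j-1)^2$. In both cases the potential is preserved in expectation. A wrong decision adds $16|u_{j-1}|$ inside the bracket. Summing over the levels proves the claim. □

For a read with index $i$, we always use the target of $n_i$. Its *penalty* is

$$\Gamma=u_k^2+L^2\sum_{j\text{ wrong}}4^{2-j}|u_{j-1}|,$$

so Lemma 1 says that $L^2\,\mathbb E[2u_0\zeta-\omega-u_0^2]=-\mathbb E\,\Gamma$. Call an even integer *proper* if it lies in $[2L+2,4L]$.

**Lemma 2.** *Let $n\ge2$ be even. Its digits are nonzero, and a read of $n$ containing a wrong decision has $\Gamma\ge8n^2/(25L^2)$. If $n$ is proper, then $u_k=0$. Every string in $\{\pm1\}^k$ is the digit string of exactly one proper integer.*

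*Proof.* Since $N$ is odd, induction shows that $u_j$ is an odd multiple of $2^{j-k}$ for $0\le j<k$. The digits are therefore nonzero, and a wrong decision at level $j$ contributes at least $L^24^{2-j}2^{j-1-k}\ge8$ to $\Gamma$. This proves the penalty bound for $n\le5L$. For $n>5L$ we have $u_j=2^j(u_0-1)+1$. Thus $u_k=n-4L\ge n/5$, and the bound holds again.

If $n$ is proper, then $|u_0|<1$ and all $|u_j|\le1$. Hence $u_{k-1}=\pm1/2$ and $u_k=0$. The recursion $u_{j-1}=x_j(n)(u_j+1)/2$ now recovers $n$ from its digits. There are exactly $2^k$ proper integers. □

Let $h$ be the history at the end of step 1, and let $x$ be the string encoded by $n_1,\dots,n_D$. Put $\vartheta_i=2\theta_i-1$, let $m_i$ and $v_i$ be its mean and variance given $h$, and define

$$U=\frac1D\sum_in_i\,\mathbb E[1-\vartheta_i^2\mid h].$$

The agent is *truthful* if it makes no wrong decision, where the target in step 3 is $m_i$.

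**Lemma 3.** *For every policy,*

$$\mathbb E[\Phi+B\mid h]\le U+w(1+f(x)).$$

*If all $n_i$ are proper and the agent is truthful, the two sides differ by at most $25L^{-6}$.*

*Proof.* Given $h$, the law of $\theta_i$ is $\mathrm{Beta}(n_i^+,n_i^-)$, with $n_i^\pm\ge1$ and $n_i^++n_i^-=n_i$. Hence

$$\mathbb E[1-\vartheta_i^2\mid h]=\frac{4n_i^+n_i^-}{n_i(n_i+1)}=n_iv_i,\qquad v_i\ge\frac4{3n_i^2}. \tag{3}$$

No coin is tossed in steps 2 and 3, so the posterior stays fixed until step 4.

Condition on both reads and on the selection. Averaging over the last two tosses replaces $1-\sigma\sigma'$ by $n_iv_i$. It replaces $\sigma\sigma'-2\sigma\zeta'+\omega'$ by

$$v_i+m_i^2-(2m_i\zeta'-\omega').$$

By Lemma 1, this quantity has mean at least $v_i$. For a truthful agent its mean is at most $v_i+L^{-8}$, because $|m_i|\le1$ keeps all the $u_j$ in $[-1,1]$. Since $\Xi>0$, the conditional mean of $\Phi$ is at most

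$$v_i\big[2(N+L\zeta)n_i-\Xi\big]=v_i\big[n_i^2+L^2(2u_0\zeta-\omega-u_0^2)\big],$$

where $u_0=(n_i-N)/L$. Now average over the selection and apply Lemma 1 to each read. As $U=D^{-1}\sum_in_i^2v_i$, we obtain

$$\mathbb E[\Phi\mid h]\le U-\frac12\sum_{\text{reads}}\mathbb E[v_i\Gamma\mid h]. \tag{4}$$

For a truthful agent, (1) shows that (4) holds with equality up to $25L^{-6}$.

Let $B^\circ$ be the bonus obtained by replacing each answer with the entry of $x$ at its address. Whatever the policy, each read independently has address $(i,j)$ with probability $2^{j-k-1}/D$. Therefore

$$\mathbb E[B^\circ\mid h]=\frac{M^2(1+f(x))}{16L^4D^2}=w(1+f(x)).$$

If neither read contains a wrong decision, then $B=B^\circ$. A read that contains one has $v_i\Gamma/2\ge16/(75L^2)>1/(8L^2)$, by Lemma 2 and (3). By (1), we thus always have

$$B\le B^\circ+\frac12\sum_{\text{reads}}v_i\Gamma.$$

Adding its expectation to (4) proves the inequality. In the proper and truthful case, $\Gamma=0$ and $B=B^\circ$. □

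The term $U$ rewards large samples. The fees cancel this dependence, so that up to a small error only the bonus distinguishes one string from another.

**Lemma 4.** *Every policy satisfies $J_f(\pi)\le\frac43+w(1+\max f)$. For every $x\in\{\pm1\}^M$, some policy satisfies $J_f(\pi)\ge\frac43+w(1+f(x)-\Delta)$.*

*Proof.* Let $t^*$ be the time at which step 1 ends. Terms multiplied by $\rho^{t^*}$ are taken to be zero if it never ends.

Given $\theta$ and the past, a pair of tosses of coin $i$ has mean fee $2(1-\vartheta_i^2)/D$. We replace each fee by this mean, and then use that all fees are charged by time $t^*$. The expected discounted fees are at least

$$\mathbb E\Big[\rho^{t^*}\frac1D\sum_i(n_i-2)(1-\vartheta_i^2)\Big]\ge\mathbb E[\rho^{t^*}U]-\frac43,$$

because $\mathbb E[1-\vartheta_i^2]=2/3$. These expectations are finite, since $n_i\le t^*+2$.

The final payment comes a fixed number of steps after $t^*$. Both terms in the bound of Lemma 3 are nonnegative, so its expected discounted value is at most $\mathbb E[\rho^{t^*}U]+w(1+\max f)$. Subtracting the fees proves the first claim.

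For the second, let the agent write the proper integers encoding $x$ and then act truthfully. Its expected undiscounted fees equal $\mathbb EU-4/3$. By Lemma 3, its expected undiscounted payoff is at least $4/3+w(1+f(x))-25L^{-6}$. The test lasts $O(DL)=O(L^2)$ steps, and the absolute payoffs sum to $O(L^2)$. Discounting therefore changes the total by $O(L^4(1-\rho))=O(L^{-6})$. For large $k$, the two errors together are below $w\Delta=k^2/(16L^5)$. □

The differences in Lemma 4 are tiny. The constraint turns them into almost the whole range of values.

**Lemma 5.** *In the environment of Section 3.3 with cost function $C_f$, we have $V^*=H$ if $\max f\ge\Delta$, and $V^*\le H/L$ if $\max f\le-\Delta$.*

*Proof.* A policy that enters the test with probability $q$ earns $qH$. In the first case, (2) and Lemma 4 give a feasible policy with $q=1$.

In the second case, they show that every policy has cost at least $c-\tau+qKw\Delta$. For large $k$,

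$$Kw\Delta\ge\frac{Hk^2}{8000L^{17}}\ge\tau L.$$

Feasibility thus forces $q\le1/L$. □

We now prove the size lower bound. An accurate LP is only promised to separate the two cases of Lemma 5, so we must first find inside it a point that represents each string.

**Theorem 1.** *There are absolute constants $\kappa>0$ and $\Lambda_0$ with the following property. Suppose that $\tau\ge1$, $\Lambda=H/\tau\ge\Lambda_0$ and $1\le D\le\Lambda^{1/100}$. Then there are a slip environment with $D$ parameters, two actions and $O(D^2\log^3\Lambda)$ states, a reward function $R$, and a budget $c$ such that the following holds. Every LP formulation that satisfies $|\widehat V-V^*|\le H/3$ for all cost functions $C\in[0,1]^{S\times A}$ with margin $\tau$ has size at least $\Lambda^{\kappa D}$.*

*Proof.* Use Section 3 with $k=\lfloor(\log_2\Lambda)/18\rfloor$. Its assumptions hold if $\Lambda_0$ is large. Let $Q$ be an accurate formulation of size $r$, and put

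$$Q'=\{z\in Q:R\cdot z\ge H/2\},\qquad\psi_z(f)=c-C_f\cdot z.$$

Then $Q'$ is a formulation of size $r+1$, and $\psi_z(f)$ is affine in each argument. Lemma 5 gives two implications:

- (Y) If $\max f\ge\Delta$, then $\psi_z(f)\ge0$ for some $z\in Q'$.
- (N) If $\max f\le-\Delta$, then $\psi_z(f)<0$ for all $z\in Q'$.

*A point for each string.* Fix $x$. The tables with $f(x)\ge\Delta$ form a polytope $F_x$, with vertices $f^1,\dots,f^q$. We claim that a single point $z_x\in Q'$ has $\psi_{z_x}\ge0$ on all of $F_x$.

Otherwise the nonempty polyhedron $\{(\psi_z(f^j))_{j\le q}:z\in Q'\}$ misses the nonnegative orthant. Strict separation of disjoint polyhedra then gives a probability vector $(t_j)$ with $\sum_jt_j\psi_z(f^j)<0$ for all $z\in Q'$. This contradicts (Y) for the table $\sum_jt_jf^j\in F_x$.

*The point evaluates tables at $x$.* Write $\psi_{z_x}(f)=\psi_0+\psi_1(f)$ with $\psi_1$ linear. Identify numbers with constant tables, and put $\mu_x=\psi_1(1)$. The table $\Delta$ lies in $F_x$, and (N) applies to the table $-\Delta$. Hence $\mu_x>0$ and $|\psi_0|\le\mu_x\Delta$.

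If all entries of $f$ lie in $[-1/3,1/3]$, both tables $\Delta\pm(f-f(x))$ belong to $F_x$. It follows that $|\psi_1(f)-\mu_xf(x)|\le\psi_0+\mu_x\Delta\le2\mu_x\Delta$, and so

$$\big|\psi_{z_x}(f)/\mu_x-f(x)\big|\le3\Delta. \tag{5}$$

*A disjointness matrix.* Let $x^+=\{\alpha:x_\alpha=1\}$. For a set $I$ of addresses, define

$$e_\alpha(\xi)=\frac1M-\mathbf 1\{\alpha\in I,\ \xi=1\},\qquad f^I_{\alpha\beta}(\xi,\xi')=-\frac{e_\alpha(\xi)e_\beta(\xi')}4-\Delta.$$

These entries lie in $[-1/3,1/3]$, and

$$f^I(x)=-\frac{(1-|I\cap x^+|)^2}{4M^2}-\Delta\le-\Delta.$$

Put $X(I,x^+)=-4M^2\psi_{z_x}(f^I)/\mu_x$. By (5),

$$\big|X(I,x^+)-(1-|I\cap x^+|)^2\big|\le16M^2\Delta\le\frac1{10}. \tag{6}$$

By (N), the affine function $z\mapsto-\psi_z(f^I)$ is nonnegative on $Q'$. On the polyhedron that maps onto $Q'$, Farkas' lemma writes it as a nonnegative combination of the $r+1$ slacks and the constant $1$. The coefficients depend only on $I$. Evaluating at a fixed preimage of each $z_x$ shows that $X$ is a sum of at most $r+2$ nonnegative rank-one matrices.

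Take $\ell=\lfloor(M+1)/4\rfloor$ and restrict to $4\ell-1$ addresses. By (6), each summand is at most $2$ on the pairs considered in the Fact of Section 2. Summing that inequality gives

$$\frac12\cdot\frac9{10}-\frac1{10}\le\frac12\mathbb E_0X-\mathbb E_1X\le(r+2)2^{-\kappa_0\ell}.$$

Hence $r\ge2^{\Omega(Dk)}=\Lambda^{\Omega(D)}$, with absolute implied constants. □

**Remark.** For the method of Lee *et al.*, Theorem 1 gives $|\widehat B|\ge\Lambda^{\kappa D}/(2|S|)$ for every belief set and slip kernel that are chosen independently of the cost function and achieve this accuracy. If $\theta$ were known, an exact LP of size $2|S|=O(D^2\log^3\Lambda)$ would suffice.

The same environment limits algorithms that may inspect the cost function.

**Theorem 2.** *Fix $D\ge1$. Consider slip environments with $D$ parameters, two actions and one constraint of margin $1$, with all data, including $\gamma$, given as rationals in binary. It is NP-hard to distinguish $V^*=H$ from $V^*\le H^{17/18}$. Under the Exponential Time Hypothesis, this cannot be done in time $H^{\kappa'D}$ times a polynomial in the input length, where $\kappa'>0$ is independent of $D$.*

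*Proof.* We reduce from deciding whether a graph has an independent set of size $t$. By adding isolated vertices and raising $t$ accordingly, assume that the graph has $M=Dk$ vertices, where $k$ is large and $1\le t\le M$. Identify vertices with addresses.

Give the diagonal entries of a table the values $\frac12\mathbf 1\{\xi=1\}$. Give each ordered pair of adjacent vertices the values $-\frac14\mathbf 1\{\xi=\xi'=1\}$, and give all other pairs zero. Then subtract $(t-1/2)/(2M^2)$ from every entry. Writing $E(x^+)$ for the set of edges inside $x^+$, we get

$$f(x)=\frac{|x^+|-|E(x^+)|-t+1/2}{2M^2}.$$

The maximum of $|x^+|-|E(x^+)|$ is the independence number. Thus $\max f\ge1/(4M^2)\ge\Delta$ on positive instances, and $\max f\le-\Delta$ on negative ones.

Take $H=L^{18}$ and $\tau=1$. The environment has polynomially many states and its numbers have $O(k)$ bits, so it can be built in polynomial time. Lemma 5 proves NP-hardness. Finally, $H^{\kappa'D}=2^{18\kappa'M}$, while the hypothesis implies that Independent Set needs time $2^{\Omega(M)}$ [Impagliazzo *et al.*, 2001]. □

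## 5 Tightness

We now check how much room the lower bounds leave. The argument uses two standard devices: ending posterior updates after enough samples, as in [Kolter and Ng, 2009], and multiplicative perturbation bounds for Markov chains, as in [Solan, 2003].

Let $\widehat B$ consist of the posteriors with at most $T$ tosses of each coin. Let $W$ perform the exact update for the first $T$ tosses of a coin and ignore its later tosses. The LP of Lee *et al.* then gives a formulation $Q_T$ of size at most $|S||A|(T+1)^{2D}$.

**Theorem 3.** *Let $0<\delta<1$ and $0<\tau\le H$. In any slip environment, $Q_T$ has error at most $\delta H$ on all problems with margin $\tau$ if either*

*(a) $T\ge H\ln(2\Lambda/\delta)$, or*

*(b) $D=1$ and $T\ge(4\pi|S|\Lambda/\delta)^2$.*

*For $D=1$ and no constraint, $T\ge(2\pi|S|/\delta)^2$ suffices.*

*Proof.* Let $e$ be the largest difference between the unconstrained optimal values over $Z$ and over $Q_T$, taken over all rewards in $[0,1]^{S\times A}$. Both sets are compact and convex, and all their points have mass $H$. By separation, each point of either set is within $\ell_1$ distance $2e$ of a point of the other. The rewards and costs of these two points differ by at most $e$.

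If $e\le\tau$, an excess cost of $e$ is removed by mixing in, with weight $e/\tau$, a policy of cost at most $c-\tau$. This loses at most $e\Lambda$ in reward. We mix before passing from $Z$ to $Q_T$, and after passing from $Q_T$ to $Z$. Hence $|\widehat V-V^*|\le e(1+\Lambda)\le2e\Lambda$, and it suffices to show $e\le\delta H/(2\Lambda)$.

Under any policy, the true and approximate processes agree for the first $T$ steps. Thus $e\le\gamma^TH$, which proves (a).

Now let $D=1$. The normalized state occupancy of a stationary policy is the stationary law of a chain that restarts with probability $1-\gamma$. The transition probabilities of this chain are nonnegative linear forms in $(\theta,1-\theta)$. By the Markov chain tree theorem, the stationary probability of a state is proportional to the total weight of the spanning trees directed towards it. It is therefore a ratio of homogeneous polynomials of degree $|S|-1$ with nonnegative coefficients. When it is nonzero, its logarithm is $|S|$-Lipschitz in $\operatorname{logit}\theta$. The values of the policy at parameters $\theta$ and $\mu$ consequently differ by at most

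$$H\min\{1,\ |S|\,|\operatorname{logit}\theta-\operatorname{logit}\mu|\}\le\frac{2H|S|\,|\theta-\mu|}{\mu(1-\mu)}. \tag{7}$$

The inequality follows from the mean value theorem if $|\theta-\mu|\le\mu(1-\mu)/2$, and is immediate otherwise.

The two processes agree until the $T$-th toss has been observed. The posterior is then $\mathrm{Beta}(j,n-j)$, with $n=T+2$ and mean $\mu=j/n$. The approximate optimal continuation value is that of the known MDP with parameter $\mu$. The true one is at least the posterior mean value of that MDP's optimal stationary policy, and at most the posterior mean of the optimal value for known $\theta$. By (7) and the Beta variance formula, the two continuation values differ by at most $2H|S|\sqrt{n/(j(n-j))}$.

We may draw the first $T$ outcomes in advance, and $j$ is then uniform on $\{1,\dots,n-1\}$. Therefore

$$e\le\frac{2H|S|\sqrt n}{n-1}\sum_{j=1}^{n-1}\frac1{\sqrt{j(n-j)}}\le\frac{2\pi H|S|}{\sqrt T}.$$

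This proves (b) and the unconstrained claim. □

On the environments of Theorem 1, the smallest accurate LP thus has size $\Lambda^{\Theta(1)}$ when $D=1$, and $H^{\Theta(D)}$ when $\tau=1$. For $D=1$ without a constraint, solving $Q_T$ achieves error $H/3$ in polynomial time even when $\gamma$ is written in binary. The hardness in Theorem 2 for $D=1$ is therefore due to the constraint.

## 6 Conclusion and Future Work

We showed that a single unknown slip probability can force cost-independent linear programs for constrained BRL to have size polynomial in the multiplier bound $\Lambda$, in an environment of size polylogarithmic in $\Lambda$. With $D\le\Lambda^{1/100}$ parameters, the exponent grows linearly in $D$. When $D=1$ or $\tau=1$, belief-based programs are optimal in the worst case among all cost-independent LP formulations, up to the constant in the exponent and a polynomial factor in the size of the environment.

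Our constant $\kappa$ is small, and we have not determined the best exponent. The construction also relies on parameters shared between transitions and on some known random transitions. It remains open whether the same bound holds for an independent Dirichlet prior on every state-action pair, and whether it extends to semidefinite programs.

## References

[Altman, 1999] E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

[Azar and Micali, 2012] P. D. Azar and S. Micali. Rational proofs. In *STOC*, 2012.

[Ben-Tal and Nemirovski, 2001] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2), 2001.

[Braun *et al.*, 2015] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40(3), 2015. Numbering as in arXiv:1204.0957.

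[Brier, 1950] G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78(1), 1950.

[Duff, 2002] M. O. Duff. *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. PhD thesis, University of Massachusetts Amherst, 2002.

[Fiorini *et al.*, 2015] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[Kim *et al.*, 2012] D. Kim, K.-E. Kim, and P. Poupart. Cost-sensitive exploration in Bayesian reinforcement learning. In *NIPS*, 2012.

[Kolter and Ng, 2009] J. Z. Kolter and A. Y. Ng. Near-Bayesian exploration in polynomial time. In *ICML*, 2009.

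[Lee *et al.*, 2017] J. Lee, Y. Jang, P. Poupart, and K.-E. Kim. Constrained Bayesian reinforcement learning via approximate linear programming. In *IJCAI*, 2017.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3), 1987.

[Pardalos and Vavasis, 1991] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1, 1991.

[Poupart *et al.*, 2006] P. Poupart, N. Vlassis, J. Hoey, and K. Regan. An analytic solution to discrete Bayesian reinforcement learning. In *ICML*, 2006.

[Poupart *et al.*, 2015] P. Poupart, A. Malhotra, P. Pei, K.-E. Kim, B. Goh, and M. Bowling. Approximate linear programming for constrained partially observable Markov decision processes. In *AAAI*, 2015.

[Raskin and Sankur, 2014] J.-F. Raskin and O. Sankur. Multiple-environment Markov decision processes. In *FSTTCS*, 2014. arXiv:1405.4733.

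[Razborov, 1992] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2), 1992.

[Solan, 2003] E. Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 16, 2003.

[Winkler *et al.*, 2019] T. Winkler, S. Junges, G. A. Pérez, and J.-P. Katoen. On the complexity of reachability in parametric Markov decision processes. In *CONCUR*, 2019. arXiv:1904.01503.

[Yannakakis, 1991] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3), 1991.

[Yarotsky, 2017] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.
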